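\documentclass{llncs}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\out}{\mathit{out}}
\newcommand{\mrg}{\mathit{merge}}
\newcommand{\Scan}{\textsc{Scan}}

\begin{document}

\title{Learning Moore Machines from Characteristic Samples:\\ A Proof by First Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Giantamidis and Tripakis proved that their state-merging algorithm MooreMI recovers a minimal Moore machine from any of its characteristic samples, and therefore has the {\em identification in the limit} property. The usual proofs of such results follow the run of the algorithm and maintain a correspondence between the machine under construction and the target. We give a proof that needs no such correspondence. Map each word to the least word that reaches the same state, and consider the first word on which this map differs for the learned machine and the target. Then: (1) because the algorithm is greedy, this word leads the learned machine to a state already reached by a smaller word; and (2) because the sample is characteristic, it does not. Each statement takes a few lines to prove. The first holds for every training set, and the second involves no algorithm.
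\end{abstract}

\section{Introduction}

State merging is a standard way to build a model of a system from its recorded behavior. The traces are arranged in a tree, and nodes of the tree are identified for as long as the data permit. The basic guarantee for this method says that if the data are rich enough, in a sense made precise by the notion of a {\em characteristic sample}, then the result is the machine that produced them.

This paper is about the proof of that guarantee for Moore machines. The guarantee is the main theorem of Giantamidis and Tripakis~\cite[Theorem~2]{GT16}: on any characteristic sample of a minimal Moore machine $M$, the MooreMI algorithm returns a machine isomorphic to $M$. They call this the {\em characteristic sample requirement} (CSR).

Their proof, like the others we know for algorithms of this family, reasons about the intermediate machines, the target and the sample together. We compare only the final result with the target, and only at one word. Let $\alpha(w)$ be the least word of the tree that reaches the same state as $w$ in the learned machine, and let $\mu(w)$ be the same for $M$. If $\alpha\neq\mu$, let $v$ be the least word on which they differ. We show that
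\[
\alpha(v)<v \quad\text{since the algorithm is greedy,}\qquad
\alpha(v)=v \quad\text{since the sample is characteristic.}
\]

The paper makes two contributions:
\begin{enumerate}
\item We derive CSR from these two independent statements (Lemmas~\ref{lem:greedy} and~\ref{lem:sample}). The algorithm and the characteristic samples are those of~\cite{GT16}, and no outside result is used. The other two theorems of~\cite{GT16}, on consistency and identification in the limit, are also proved.
\item We use the same argument to describe the output on an {\em arbitrary} training set. If merge candidates are tried in increasing order, MooreMI returns the lexicographically first consistent quotient of the tree (Corollary~\ref{cor:lex}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

Identification in the limit is due to Gold~\cite{Gold67}, who also showed how to identify automata from suitable finite sets of examples~\cite{Gold78}. MooreMI descends from the RPNI algorithm of Oncina and Garc\'ia~\cite{OG92}, and its characteristic samples are adapted from theirs; see~\cite{dlH10} for a textbook account. Its red and blue states come from~\cite{LPP98}. Similar sets of words are used in conformance testing~\cite{Chow78}.

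The closest earlier proofs are those of~\cite{OG92} and~\cite{GT16}, both by induction on the run with the target fixed. Later work keeps this plan. Bohn and L\"oding~\cite{BL21} recast RPNI as the insertion of transitions and show that every intermediate transition system embeds into the target. In~\cite{BL24} they give a generic learner of this kind for right congruences. Habermehl and Loulergue~\cite{HL26} treat symbolic automata, showing that the transitions of the target are identified one after another. We compare our proof with this plan in \S\ref{sec:comparison}.

Several of our ingredients are old. RPNI was first formulated, without colors, as a pass through the prefixes that coarsens a partition~\cite{OG92}. The partitions of a prefix tree are studied as a search space in~\cite{DMV94}, and a merge is described as the formation of a least congruence in, for instance,~\cite{NT16}. Replacing a prefix by its shortest equivalent, as we do in Lemma~\ref{lem:sample}, is the standard reason why the nucleus suffices. Comparing a greedy solution with a rival at their first difference is a familiar device in the analysis of algorithms. What we add is the splitting of CSR into Lemmas~\ref{lem:greedy} and~\ref{lem:sample}, together with Corollary~\ref{cor:lex}. We have not seen either in the literature.

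\section{Preliminaries}

\subsection{Moore machines}

A (deterministic, complete) {\em Moore machine} $M=(I,O,Q,q_0,\delta,\lambda)$ has finite sets $I$, $O$ and $Q$ of inputs, outputs and states, an initial state $q_0$, a transition function $\delta:Q\times I\to Q$ and an output function $\lambda:Q\to O$. We write $\delta^*(q,w)$ for the state reached from $q$ on the word $w$, and $\lambda^*(q,w)$ for the sequence of $|w|+1$ outputs seen on the way. The machine is {\em minimal} if no machine with fewer states has the same function $\lambda^*(q_0,\cdot)$. In that case every state is reachable, and distinct states $q$ have distinct functions $\lambda^*(q,\cdot)$. An {\em isomorphism} is a bijection of states that preserves the initial state, the transitions and the outputs.

Words are ordered by length, and lexicographically within each length. We denote this order by $<$ and the empty word by $\epsilon$.

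\subsection{Input-output traces}

A {\em trace} is a pair $(x_1\cdots x_n,\ y_0\cdots y_n)\in I^*\times O^*$. It assigns the output $y_i$ to the prefix $x_1\cdots x_i$. The traces {\em of $M$} are the pairs $(w,\lambda^*(q_0,w))$. A {\em training set} is a finite nonempty set of traces that never assign different outputs to the same word. A machine is {\em consistent} with a training set if all traces in the set are traces of the machine.

Throughout, $P$ is the set of all prefixes of input words in the training set, and $\out(w)$ is the output assigned to $w\in P$.

\subsection{Prefix trees and their congruences}
\label{sec:cong}

The {\em prefix tree} has state set $P$, root $\epsilon$, and an $a$-transition from $w$ to $wa$ whenever $wa\in P$. A {\em congruence} is an equivalence relation on $P$ that, whenever it identifies $u$ and $v$, also identifies $ua$ and $va$ for every letter $a$ with $ua,va\in P$. Thus the congruences are the equivalences that give a deterministic quotient of the tree. They are closed under intersection and include $P\times P$. So for a congruence $\pi$ and words $u,v\in P$, there is a least congruence containing $\pi$ and the pair $(u,v)$. We call it $\mrg(\pi,u,v)$.

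A congruence is {\em consistent} if $\out$ is constant on each class. Words $u,t\in P$ are {\em separated} if $\out(uz)\neq\out(tz)$ for some word $z$ with $uz,tz\in P$. A consistent congruence never identifies separated words: since $P$ is prefix-closed, appending $z$ letter by letter would identify $uz$ with $tz$.

A consistent congruence $\pi$ defines a Moore machine $M_\pi$. Its states are the classes $[w]$, its initial state is $[\epsilon]$, and the output of $[w]$ is $\out(w)$. It has an $a$-transition from $[w]$ to $[wa]$ for every $wa\in P$. Transitions that are still missing become self-loops.

We write $\pi(w)$ for the least word in the class of $w$. Hence $\pi(w)\le w$ and $\pi(\pi(w))=\pi(w)$, and $\pi$ identifies $u$ and $v$ iff $\pi(u)=\pi(v)$. The {\em first difference} of two distinct congruences $\alpha,\beta$ is the least $v\in P$ with $\alpha(v)\neq\beta(v)$.

\section{Characteristic samples}
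\label{sec:cs}

We recall the definitions of~\cite[\S4.1]{GT16}. Let $M=(I,O,Q,q_0,\delta,\lambda)$ be minimal. The {\em shortest prefix} $S_P(q)$ of a state $q$ is the least word $w$ with $\delta^*(q_0,w)=q$. The set of shortest prefixes and the {\em nucleus} are
\[
S_P(M)=\{S_P(q)\mid q\in Q\},\qquad
N_L(M)=\{\epsilon\}\cup\{wa\mid w\in S_P(M),\ a\in I\}.
\]
For states $q\neq q'$, let $M_D(q,q')$ be the least word $z$ with $\lambda^*(q,z)\neq\lambda^*(q',z)$.

\begin{definition}
\label{def:cs}
A training set consisting of traces of $M$ is a {\em characteristic sample} for $M$ if:
\begin{enumerate}
\item $N_L(M)\subseteq P$.
\item Whenever $u\in S_P(M)$ and $t\in N_L(M)$ lead from $q_0$ to different states $q$ and $q'$, both $uz$ and $tz$ are in $P$, where $z=M_D(q,q')$.
\end{enumerate}
\end{definition}

In Condition~2, the two output sequences for $z$ differ in their last symbol, since $z$ is least. So $u$ and $t$ are separated, and this is all we use of that condition.

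``Reaching the same state of $M$'' is a consistent congruence on $P$, which we denote by $\mu$. Condition~1 implies $S_P(M)\subseteq P$, and therefore
\[
\mu(w)=S_P(\delta^*(q_0,w))\in S_P(M)\qquad\text{for all } w\in P.
\]

\section{Learning Moore machines from Input-Output Traces}

\subsection{The MooreMI algorithm}
\label{sec:algo}

The task is to turn a training set into a Moore machine consistent with it. MooreMI~\cite[\S5.2]{GT16} encodes outputs by $N$ bits and starts from $N$ copies of the prefix tree.\footnote{The trees contain all of $P$, as in the implementation described in~\cite[\S5.4]{GT16}. The choice of tree is left open in~\cite[\S3.3]{GT16}, but the theorems fail for trees built from the positive examples alone. For instance, $\{(aa,100)\}$ is characteristic for the two-state machine over $I=\{a\}$ that outputs $1$ and then $0$ forever, yet its only positive example is $\epsilon$.} In copy $i$, the words whose output has $i$-th bit $1$ are accepting, and the other words of $P$ are the {\em negative examples}. Each state is named by its word. The root is {\em red}, and at all times the non-red successors of red states are {\em blue}.

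While there is a blue state, the algorithm picks the one with the least name and attempts to merge it with the red states in turn. An attempt identifies the two states under the red name. It then restores determinism by repeatedly identifying two $a$-successors of the same state, under the smaller name. This is done in all copies at once. A combined state inherits the incoming and outgoing transitions of its parts, and is accepting, or red, if one of them is. The first attempt after which no copy accepts one of its negative examples is kept. If there is none, the blue state turns red. Finally the copies are overlaid, the bits are decoded, and missing transitions become self-loops.

Without the bits and colors, this is a single pass through $P$, in the manner of the original RPNI. We call the pass \Scan:

\begin{quote}
$\pi:=$ equality on $P$\\
{\bf for} each $v\in P$, in increasing order:\\
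\hspace*{1.5em}{\bf if} $\mrg(\pi,u,v)$ is consistent for some $u\in P$ with $u<v$:\\
\hspace*{3em}$\pi:=\mrg(\pi,u,v)$ for any one such $u$\\
{\bf return} $M_\pi$
\end{quote}

The translation is routine and involves no target machine. We include it for completeness.

\begin{proposition}
\label{prop:scan}
In whatever order the red states are tried, MooreMI returns the same machine as some run of \Scan.
\end{proposition}

\begin{proof}
Between attempts, every copy is the quotient of the tree by the same congruence $\pi$. An attempt on $[u]$ and $[v]$ produces $\mrg(\pi,u,v)$, because each identification it makes is forced in every congruence containing $\pi$ and $(u,v)$. Copy $i$ then accepts a negative example iff some class contains two words whose outputs differ in bit $i$. So the attempt succeeds iff the merge is consistent, and the machine returned is $M_\pi$ for the last $\pi$.

To match the loops, we check that after the turn of $v$ each state is named by its least word, and the red states are those containing a word $\le v$. This holds for $v=\epsilon$. Let $v=xa$ be the next word. If $[v]$ is red, \Scan\ can merge $v$ with a smaller word of its own class, which changes nothing. Otherwise $[v]$ is blue, since $[x]$ is red, and $v$ is the least name of a non-red state. So MooreMI picks $[v]$, and its candidates are exactly the merges open to \Scan. Whether or not one succeeds, $v$ ends in a red state. Red names were smaller than $v$, so every identification keeps the smaller name. After the last word all states are red, and MooreMI stops. \qed
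\end{proof}

\subsection{Properties of the algorithm}
\label{sec:props}

The three theorems below are Theorems~1--3 of~\cite{GT16}. We prove them for every run of \Scan.

\begin{theorem}[Consistency]
\label{thm:cons}
On every training set, MooreMI returns a complete Moore machine consistent with that set.
\end{theorem}

\begin{proof}
Equality is consistent, and only consistent merges are kept. The machine $M_\pi$ is complete, and in it each $w\in P$ leads to the state $[w]$, whose output is $\out(w)$. \qed
\end{proof}

CSR rests on two lemmas with opposite conclusions. In the first, the training set is arbitrary.

\begin{lemma}
\label{lem:greedy}
Let $\alpha$ be the final congruence of a run of \Scan, let $\beta\neq\alpha$ be any consistent congruence, and let $v$ be their first difference. Then $\alpha(v)<v$.
\end{lemma}

\begin{proof}
When the turn of $v$ begins, $\pi$ is the least congruence containing the pairs $(x,y)$ chosen in earlier turns. Each such pair has $x,y<v$, so $\beta(x)=\alpha(x)=\alpha(y)=\beta(y)$. Hence $\pi\subseteq\beta$.

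Suppose $\alpha(v)=v$. Then $\beta(v)<v$, and $\mrg(\pi,\beta(v),v)$ is consistent because it is contained in $\beta$. So \Scan\ merges $v$ with some smaller word, contradicting $\alpha(v)=v$. \qed
\end{proof}

In the second, the congruence $\alpha$ need not come from any algorithm.

\begin{lemma}
\label{lem:sample}
Let the training set be a characteristic sample for $M$, let $\alpha\neq\mu$ be any consistent congruence, and let $v$ be the first difference of $\alpha$ and $\mu$. Then $\alpha(v)=v$.
\end{lemma}

\begin{proof}
Suppose $u=\alpha(v)<v$. Then $v\neq\epsilon$, so write $v=xa$ with $a\in I$. Since $\alpha$ and $\mu$ agree on $u$ and on $x$,
\[
u=\alpha(u)=\mu(u)\in S_P(M)
\qquad\text{and}\qquad
t:=\alpha(x)\,a=\mu(x)\,a\in N_L(M)\subseteq P .
\]
Being congruences, both $\alpha$ and $\mu$ identify $t$ with $xa=v$. In particular $\alpha$ identifies $t$ with $u$, so these two words are not separated. By Condition~2, $\mu(t)=\mu(u)$. Thus $\mu(v)=\mu(t)=\mu(u)=u=\alpha(v)$, contradicting the choice of $v$. \qed
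\end{proof}

\begin{theorem}[Characteristic sample requirement]
\label{thm:csr}
On every characteristic sample for a minimal Moore machine $M$, MooreMI returns a machine isomorphic to $M$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:greedy} with $\beta=\mu$ and by Lemma~\ref{lem:sample}, the final congruence has no first difference with $\mu$. So it equals $\mu$, and the algorithm returns $M_\mu$.

By the definition of $\mu$, the map $h([w])=\delta^*(q_0,w)$ from $M_\mu$ to $M$ is well defined and injective. It preserves the initial state and the outputs. Given $q\in Q$, let $w=S_P(q)$, so that $h([w])=q$. For each $a\in I$, Condition~1 gives $wa\in P$, so the $a$-successor of $[w]$ is $[wa]$, and $h([wa])=\delta(q,a)$. Hence $h$ is onto and preserves transitions. \qed
\end{proof}

\begin{theorem}[Identification in the limit]
\label{thm:limit}
Let $M$ be a minimal Moore machine, and take an infinite sequence of traces of $M$ in which every word of $I^*$ occurs as an input word. For all sufficiently large $n$, MooreMI run on the first $n$ traces returns a machine isomorphic, and hence equivalent, to $M$.
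\end{theorem}

\begin{proof}
Definition~\ref{def:cs} asks only that a fixed finite set of words be contained in $P$. Once they have all occurred, Theorem~\ref{thm:csr} applies. \qed
\end{proof}

\subsection{Arbitrary training sets}

This subsection is not needed for the theorems above. With the natural order of attempts, Lemma~\ref{lem:greedy} sharpens to a description of the output.

\begin{corollary}
\label{cor:lex}
Suppose MooreMI tries the red states in increasing order of their names. Then, on every training set, it returns $M_\alpha$ for the consistent congruence $\alpha$ whose sequence $(\alpha(w))_{w\in P}$ is lexicographically least.
\end{corollary}

\begin{proof}
Take $\alpha,\beta,v,\pi$ as in Lemma~\ref{lem:greedy} and its proof, so that $\pi\subseteq\alpha\cap\beta$. We must show $\alpha(v)<\beta(v)$. If $\pi$ identified $v$ with some $y<v$, we would have $\alpha(v)=\alpha(y)=\beta(y)=\beta(v)$. So $[v]$ is not red, and it is tried against the red states. If $\beta(v)<\alpha(v)$, then $[\beta(v)]$ is red and the attempt with it would succeed. The first successful attempt would then give $\alpha(v)\le\beta(v)$, a contradiction. \qed
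\end{proof}

In this sense MooreMI behaves like Gold's identification by enumeration~\cite{Gold67}. It returns the first consistent hypothesis in a list, here the list of congruences of $P$, although it never goes through the list.

\section{Example \& Comparison}

\subsection{An example}

Consider the four-state machine of~\cite[Figure~5a]{GT16}, whose shortest prefixes are $\epsilon,a,b,ab$, and the training set
\[
\{(aa,020),\ (ba,012),\ (bb,012),\ (aba,0222),\ (abb,0222)\}
\]
discussed there. It satisfies Condition~1 but not Condition~2. Table~\ref{tab:ex} shows the congruence $\mu$ of the target and the congruence $\alpha$ obtained by trying red states in increasing order.

\begin{table}[h]
\caption{The target congruence and the learned congruence. The first difference is at $ba$.}
\label{tab:ex}
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|c|ccccc|c|ccc|}
\hline
$w$ & $\epsilon$ & $a$ & $b$ & $aa$ & $ab$ & $ba$ & $bb$ & $aba$ & $abb$\\
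\hline
$\out(w)$ & 0 & 2 & 1 & 0 & 2 & 2 & 2 & 2 & 2\\
$\mu(w)$ & $\epsilon$ & $a$ & $b$ & $\epsilon$ & $ab$ & $ab$ & $ab$ & $a$ & $a$\\
$\alpha(w)$ & $\epsilon$ & $a$ & $b$ & $\epsilon$ & $ab$ & $a$ & $a$ & $a$ & $a$\\
\hline
\end{tabular}
\end{table}

As Lemma~\ref{lem:greedy} requires, $\alpha(ba)<ba$. The proof of Lemma~\ref{lem:sample} then names the pair that the sample fails to separate: $u=a$ and $t=ba$. The further trace $(baa,0122)$ separates them, since $\out(aa)=0$ and $\out(baa)=2$.

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

The proof in~\cite{GT16} maintains three assertions: red states are shortest prefixes, blue states correspond to words of the nucleus, and states merged into a red state agree with it in $M$. It checks them for a merge, for a promotion to red, and for the identifications that restore determinism, the last according to the colors involved. Three more lemmas and a corollary then count the states and match outputs and transitions.

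Part of that work disappears as soon as one uses partitions~\cite{OG92,NT16} or inserts transitions~\cite{BL21}, and we claim no credit for this saving. What remains in the inductive proofs is an invariant saying that the finished part of the current machine is a copy of part of the target. To maintain it, one determines the outcome of each step: the wrong candidates are rejected, the right one is accepted if present, and otherwise the new state is a new state of the target. One then extends the correspondence in each case.

Our proof has no such invariant and no such cases. Lemma~\ref{lem:greedy} does not ask which candidate is chosen or why any is rejected. It needs only that one is available. Lemma~\ref{lem:sample} mentions neither merges nor intermediate machines, and applies Condition~2 to a single pair of words. An argument by least counterexample is of course a form of induction, but its whole hypothesis here is that two fixed functions agree below $v$.

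\section{Conclusion \& Future Work}

We proved the characteristic sample requirement for MooreMI by showing that a first difference between the learned machine and the target would have two incompatible properties. One comes from the greedy rule alone, and the other from the sample alone.

The argument uses the fact that a congruence contained in a consistent one is consistent. It would be interesting to find a similar proof for transducer learners that move output along transitions as they merge, where a hypothesis carries more information than a partition of the tree.

\end{document}
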